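\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dAI}{d_{\rm AI}}
\newcommand{\RR}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ii}{\mathrm i}

\title{Sharp Measurement Budgets for Discovering\\ Physical Representation Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden carrier and its material law have to be read through an instrument whose
calibration is itself unknown. Zhang and Xu found how the number of noisy matrix
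readouts needed for this task scales with dimension, accuracy and confidence. They
left open its dependence on the material condition number $\kappa$, the probe gap
$\zeta$ and the topological margins. We determine that dependence. Our upper and
lower bounds on the worst-case budget agree up to an absolute constant when
$\kappa\le e^{1/\zeta^2}$, and up to a factor $O(\log\kappa)$ beyond that range.
In dimension $n$ the conditioning factor falls from $\kappa^{6(n-1)/n}$ to
$\kappa^{2(n-1)/n}$, an exponent that no choice of probes can improve. The factor
$n^2$ in the topological cost can be replaced by the logarithm of the number of
candidate carriers, and the costs of calibration and of scanning the topological
channels add instead of multiplying. The estimator solves one linear system on
complexified data and runs in polynomial time. It needs only a gap that is positive
exactly when the probes identify the material. As a consequence, one designed probe
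attains the rate for which two were previously required.
\end{abstract}

\section{Introduction}

Methods that learn physical laws usually start from a given cell complex and given
state variables. Zhang and Xu~\cite{ZX} proposed to recover these objects, the
\emph{representation language}, from anonymous experiments. Their quantitative result
\cite[Theorem~3]{ZX} concerns noisy readouts of products $SBN$. Here $S$ is an
unknown material, $N$ is an unknown calibration, and $B$ is either a known probe or
a matrix attached to an unknown carrier. With all conditioning parameters held fixed,
they show that order $(n^2+\log(1/\delta))/\epsilon^2$ readouts are necessary and
sufficient to find the carrier and to estimate $S$ to accuracy $\epsilon$.

The parameters held fixed can dominate the budget. The upper bound of~\cite{ZX} grows
almost as the sixth power of the condition number of $S$, as the inverse square of
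the probe gap, and quadratically in the number of topological channels. The lower
bounds show none of these effects, and the authors say that they do not claim
optimality in all such constants. The estimator behind their bound is a nonconvex
least-squares fit.

This paper makes four contributions. (i) We lower the budget in each of these
parameters and prove matching lower bounds against adaptive procedures
(Theorem~\ref{thm:main}). (ii) We attain the budget by linear algebra. For integer
signatures, such as incidence matrices, no search over carriers is needed
(Corollary~\ref{cor:integer}). (iii) We show that the new conditioning exponent is
necessary for every design (Theorem~\ref{thm:every}). (iv) We weaken the gap
hypothesis to the exact identifiability condition, and construct a single probe whose
gap does not depend on the dimension (Theorem~\ref{thm:one}).

\section{Related work and distinction}

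The closest work is~\cite{ZX}, and we know of no later bound for its model. We take
from it the experiment, the loss, the commutator identities that eliminate the
calibration, and the use of the Kullback--Leibler chain rule for adaptive lower
bounds. The estimator and the hard instances are different.

Making a calibration problem linear by solving for the inverse of one factor, subject
to a linear normalization, is an idea of Balzano and Nowak~\cite{BN}. Ling and
Strohmer~\cite{LS} analyzed its stability for diagonal gains and random sensing
matrices. Here the gain is a full positive definite matrix, the probes are
deterministic, and the goal is the minimax rate.

Plug-in estimates of smooth functionals can be dominated by bias in high
dimension~\cite{KZ,CK}. We remove the bias by adding imaginary noise, a device from
the measurement-error literature due to Stefanski~\cite{St} and developed
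in~\cite{NS}. Building the added noise from replicate contrasts also comes from that
literature~\cite{DS}. We localize the device to a ball on which a linear solver is
holomorphic.

Quantum expansion is known to control affine-invariant error in matrix normal
models~\cite{FORW}. Our probes are assembled from the expanders of
Hastings~\cite{Ha}. Mulcahy and Sinclair~\cite{MS} used a block construction to turn
an expander into one complex matrix that commutes poorly with every trace-free
Hermitian matrix. That corresponds to the single material $S=I$. Theorem~\ref{thm:one}
needs one real matrix that works for all materials of bounded condition number at
once.

\section{Problem and identifiability}
\label{sec:problem}

We write $\|\cdot\|$ for the Frobenius norm of a matrix or of a stack of matrices,
and $\|\cdot\|_\op$ for the operator norm. The trace-free part of a square matrix $P$
is $P^\circ$, and $x\wedge y=\min\{x,y\}$. The letters $c,C$ and the symbols
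$O(\cdot)$ and $\asymp$ involve absolute constants only.

Fix $n\ge2$, $r\ge1$ and $M\ge2$. A \emph{design} consists of $q\in\{1,2\}$ invertible
real $n\times n$ probes $B_i$ with $\|B_i\|_\op\le1$, together with a library of at
most $M$ carriers. We put $B_0=I$. Each carrier $X$ has a known aligned signature
$K(X)=(K_1(X),\dots,K_r(X))$ of real $n\times n$ matrices, and
\begin{equation}\label{eq:library}
 \sum_{a=1}^r\|K_a(X)\|_\op^2\le k^2,\qquad
 X\not\cong X'\ \Longrightarrow\ \|K(X)-K(X')\|\ge\gamma>0 .
\end{equation}
The unknown is a triple $(S,N,X)$ with
\[
 S=S\tp\succ0,\quad \det S=1,\quad \kappa(S)\le\kappa,\qquad
 s_{\min}(N)\ge\alpha,\quad \kappa(N)\le\kappa_N .
\]
One \emph{readout} returns one of the matrices
\[
 C_i=SB_iN\quad(0\le i\le q),\qquad C_{K_a}=SK_a(X)N\quad(1\le a\le r),
\]
with fresh independent $\mathcal N(0,\sigma^2)$ noise in every entry. A procedure
knows the design and may choose its readouts adaptively. It is
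\emph{$(\epsilon,\delta)$-correct} if, for every admissible triple, with probability
at least $1-\delta$,
\[
 \widehat X\cong X\qquad\text{and}\qquad
 \dAI(\widehat S,S):=\|\log(S^{-1/2}\widehat SS^{-1/2})\|\le\epsilon .
\]
For $q=2$ this is the experiment of~\cite{ZX}, where $\kappa,\alpha,\gamma$ are called
$\kappa_S,\alpha_0,\gamma_*$.

The probe gap of~\cite{ZX} can be written as
\begin{equation}\label{eq:gap}
 \zeta_B^2=\inf\Bigl\{\sum_{i=0}^q\|PB_i-B_iQ\|^2:\
 P,Q\in\RR^{n\times n},\ \|P^\circ\|=1\Bigr\};
\end{equation}
their variable $V$ is $P-Q$. This quantity ignores the symmetry of the material. We
define the \emph{restricted gap} $\zeta_B(S)$ by the same infimum, taken only over
those $P$ for which $PS^{-1}$ is symmetric. Thus $\zeta_B(S)\ge\zeta_B$.

\begin{proposition}[Exact identifiability]\label{prop:id}
The noiseless responses $C_0,\dots,C_q$ determine $S$, among all positive definite
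materials of determinant one and all invertible calibrations, if and only if
$\zeta_B(S)>0$.
\end{proposition}

Let $T^*$ be the least $T$ such that every two-probe design satisfying
\eqref{eq:library} and $\zeta_B\ge\zeta$ admits an $(\epsilon,\delta)$-correct
procedure with at most $T$ readouts. This is the best budget that can be guaranteed
from the margins alone. Put
\[
 a_n=\frac{n-1}{n},\qquad \nu=\frac{\sigma^2\kappa^{2a_n}}{\alpha^2},\qquad
 \ell=n\wedge\log(e\kappa),\qquad D=\frac{n^2}{\ell},\qquad L=\log\frac1\delta,
\]
and
\begin{equation}\label{eq:rate}
 \Lambda=(r\wedge M)+\nu\left[
 \frac{D+L}{\zeta^2\epsilon^2}
 +\frac{k^2\bigl((D\wedge\log M)+L\bigr)}{\zeta^2\gamma^2}
 +\frac{r\bigl((rD\wedge\log M)+L\bigr)}{\gamma^2}\right].
\end{equation}

\begin{theorem}[Sharp end-to-end sample complexity]\label{thm:main}
There are absolute constants $c,c_0,C>0$ such that the following hold for
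$0<\delta\le1/4$ and $0<\epsilon,\zeta\le1$.
\begin{enumerate}
\item[(a)] Consider any design satisfying \eqref{eq:library} with
$\zeta_B(S)\ge\zeta$ for all admissible $S$. The nonadaptive procedure of
Section~\ref{sec:procedure} is $(\epsilon,\delta)$-correct and uses at most
$C\Lambda$ readouts, whatever the value of $\kappa_N$. After averaging the readouts,
it performs a number of arithmetic operations polynomial in $n,r,M$.
\item[(b)] If $\kappa,\kappa_N\ge2$, $\epsilon,\zeta\le c_0$ and
$\gamma\le c_0k\sqrt{n/\ell}$, then
\[
 \frac{c\,\Lambda}{\max\{1,\zeta^2\ell\}}\ \le\ T^*\ \le\ C\Lambda .
\]
In particular $T^*\asymp\Lambda$ when $\kappa\le e^{1/\zeta^2}$.
\end{enumerate}
\end{theorem}

Some restriction on $\gamma$ is needed in (b), since no two signatures are more than
$2k\sqrt n$ apart. For comparison, the budget of \cite[Theorem~3]{ZX} has order
\begin{equation}\label{eq:old}
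 r+\kappa^{4a_n}\,\nu\left[\frac{n^2+L}{\zeta^2\epsilon^2}
 +\frac{r\,(1+k^2/\zeta^2)\,(rn^2+L)}{\gamma^2}\right].
\end{equation}
Every noise term of \eqref{eq:rate} saves at least the factor $\kappa^{4a_n}$. The
term containing $k^2/\zeta^2$ saves a further factor of at least $r$. It saves
$r^2n^2$ when $M$ and $\delta$ are fixed.

The library of all carriers of a given size is usually too large to search. For
incidence matrices no search is needed.

\begin{corollary}[Integer signatures]\label{cor:integer}
In the setting of Theorem~\ref{thm:main}(a), suppose that all signatures have integer
entries. Then, for a library of any size,
\[
 Cr+C\nu\left[\frac{D+L}{\zeta^2\epsilon^2}
 +\Bigl(\frac{k^2}{\zeta^2}+r\Bigr)\log\frac{rn}{\delta}\right]
\]
readouts suffice to recover $K(X)$ exactly and $S$ to accuracy $\epsilon$, with
probability at least $1-\delta$. The computation takes $O(n^6+rn^3)$ operations after
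averaging.
\end{corollary}

\subsection{Why each cost is necessary}

The three terms in the bracket of \eqref{eq:rate} have separate causes. The
\emph{material term} comes from changes of $S$ that a change of $N$ almost hides from
the probes. The \emph{calibration term} comes from changes of carrier that can be
absorbed into $S$ and $N$. The topological channels do not see such changes at all,
so only the probes can detect them. The \emph{scanning term} comes from signature
differences that are spread evenly over the $r$ channels.

In each case the visible difference can be confined to directions in which $S$ has
size about $\kappa^{-a_n}$. Since $\det S=1$, there is room for only about $n/\ell$
such directions. This is why $D=n\cdot n/\ell$ takes the place of $n^2$.

These examples use unfavorable designs. The exponent of $\kappa$, however, cannot be
lowered by a favorable one.

\begin{theorem}[A lower bound for every design]\label{thm:every}
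Let $\kappa\ge2$, $\epsilon\le c_0$ and $\delta\le1/4$. For every design satisfying
\eqref{eq:library}, any $(\epsilon,\delta)$-correct procedure with at most $T$
readouts has
\[
 T\ge\frac{c\,\nu}{A_*^2\,\epsilon^2}\Bigl(\frac{n^2}{\ell^2}+L\Bigr),
 \qquad A_*=\max\Bigl\{1,\max_{X,a}\|K_a(X)\|_\op\Bigr\}.
\]
\end{theorem}

Since $\kappa^{2a_n}\ge c\,\ell^2$, this implies the continuous lower bound
of~\cite{ZX} for $\kappa\ge2$.

\subsection{Why a second probe is not necessary}

A single probe always commutes with some nonzero trace-free matrix. Hence $\zeta_B=0$
when $q=1$, and \cite{ZX} requires two noncommuting probes. The restricted gap can
nevertheless be bounded below.

\begin{theorem}[One probe suffices]\label{thm:one}
For every $n\ge2$ and $\kappa\ge1$ there is one invertible real probe $B_1$, with
$\|B_1\|_\op\le1$, such that
\[
 \zeta_B(S)\ge c\,\kappa^{-3/2}\qquad\text{whenever }\kappa(S)\le\kappa .
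\]
With this probe, for $\epsilon\le c_0$, $\delta\le1/4$ and fixed
$\kappa\ge2,k,r,\gamma$, the optimal number of readouts for any library satisfying
\eqref{eq:library} is
$\Theta\bigl(1+\sigma^2(n^2+L)/(\alpha^2\epsilon^2)\bigr)$.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.

\section{Blind recovery procedure}
\label{sec:procedure}

Let $C$ be a large absolute constant. Let $m_c$ be the least even integer, and $m_t$
the real number, such that
\begin{equation}\label{eq:budgets}
 m_c\ge\frac{C\nu}{\zeta^2}\left[\frac{D+L}{\epsilon^2}
 +\frac{k^2\bigl((D\wedge\log M)+L\bigr)}{\gamma^2}\right],\qquad
 m_t=\frac{C\nu\bigl((rD\wedge\log M)+L\bigr)}{\gamma^2}.
\end{equation}

\paragraph{First stage: complexified probe data.}
Read each $C_i$ exactly $m_c$ times. Let $Y_i'$ and $Y_i''$ be the averages of the two
halves of these readouts, and form
\[
 Z_i=\tfrac12(Y_i'+Y_i'')+\tfrac{\ii}{2}(Y_i'-Y_i'').
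\]
The real and imaginary parts of $Z_i-C_i$ are independent, each with entry variance
$\sigma^2/m_c$. The law of the noise is therefore unchanged by multiplication by a
complex phase. This symmetry will cancel the bias caused by the later nonlinear steps.

\paragraph{Second stage: one linear system.}
The true parameters satisfy the linear relations $S^{-1}C_i=B_iN$. Define
\[
 \mathcal A_Z(R',N')=(R'Z_i-B_iN')_{i=0}^q,\qquad
 \mathcal V=\{(R',N')\text{ real}:\ R'=R'^{\mathsf T},\ \tr R'=0\}.
\]
Solve for complex matrices $\widehat R=\widehat R\tp$ and $\widehat N$ the square
linear system
\begin{equation}\label{eq:normal}
 \tr\widehat R=1,\qquad
 \bigl\langle\mathcal A_Z(\widehat R,\widehat N),\mathcal A_Zv\bigr\rangle=0
 \quad\text{for all }v\in\mathcal V .
\end{equation}
The pairing $\langle F,F'\rangle=\sum_i\tr(F_i\tp F_i')$ is taken \emph{without}
complex conjugation. Output
$\widehat S=\det(\re\widehat R)^{1/n}(\re\widehat R)^{-1}$.

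\paragraph{Third stage: the carrier.}
Read each $C_{K_a}$ exactly $\lceil m_t\rceil$ times, with average $\overline Y_a$, and
put
\[
 \widehat K_a=\re\bigl(\widehat R\,\overline Y_a\widehat N^{-1}\bigr).
\]
Output the carrier whose signature is nearest to $\widehat K$. For
Corollary~\ref{cor:integer}, round the entries of $\widehat K$ instead. If any step is
undefined, the output is arbitrary.

The linear system costs $O(n^6)$ operations, forming $\widehat K$ costs $O(rn^3)$, and
the library search costs $O(Mrn^2)$. When $r>M$, the channels are first reweighted so
that only $O(M)$ of them are read. This polynomial-time step is described at the end
of Appendix~\ref{app:upper}, and it affects only the term $r\wedge M$.

\section{Discussion}

Formula \eqref{eq:rate} shows where readouts should be spent. A small probe gap calls
for more probe readouts but for no more topological scans. Material accuracy also has
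no effect on the number of scans. For an incidence signature, the number of scans is
only logarithmic in the number of cells.

The scope of the results is as follows. Theorem~\ref{thm:main}(b) is a worst-case
statement over the designs allowed in~\cite{ZX}. Its signatures are matrices
satisfying \eqref{eq:library}, and we do not claim that they come from cell
complexes. When $\zeta^2\ell$ is large, which requires $\kappa$ to be exponential in
$\zeta^{-2}$, a factor $\zeta^2\ell\le\log(e\kappa)$ remains between our bounds. We
treat only $\epsilon\le1$, and we neither use nor sharpen the global separation
inequalities of~\cite{ZX}. Finally, we do not know the best dependence on $\kappa$ in
Theorem~\ref{thm:one}.

\section{Conclusion}

The measurement cost of recovering a carrier and a material under unknown calibration
splits into a material term, a calibration term and a scanning term. One linear solve
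on complexified data attains all three, and adaptive procedures cannot do
substantially better. Because the material is symmetric, one designed probe is enough.

\appendix
\section{Proof details}
\label{app:proofs}

\subsection{Identifiability and the material spectrum}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Suppose that $S'B_iN'=SB_iN$ for all $i$. Then $P=S'^{-1}S$ and $Q=N'N^{-1}$ satisfy
$PB_i=B_iQ$, and $PS^{-1}$ is symmetric. If $\zeta_B(S)>0$, then $P$ is scalar, and so
$S'=S$.

Conversely, let $\zeta_B(S)=0$. Subtracting one scalar matrix from both $P$ and $Q$
changes nothing in the infimum, so we may take $\tr P=0$. The term $i=0$ equals
$\|P-Q\|^2$, so the infimum is attained. We obtain a nonscalar $P$ that commutes with
all probes and has $PS^{-1}$ symmetric. For small $t>0$, let $G$ be the positive
multiple of $I+tP$ with determinant one. Then $GS^{-1}$ is positive definite, and the
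pair $(SG^{-1},GN)$ gives the same responses with a different material.
\end{proof}

\begin{lemma}\label{lem:spectrum}
Every admissible $S$ satisfies $\|S^{-1}\|_\op\le\kappa^{a_n}$ and
$n\tr S^{-2}\le3\kappa^{2a_n}D$.
\end{lemma}

\begin{proof}
Let $\lambda=\log\kappa$. The eigenvalues of $S^{-1}$ are $e^{y_i-\bar y}$ for some
$y\in[0,\lambda]^n$ with mean $\bar y$. The first bound follows from
$y_i-\bar y\le a_n\lambda$.

The function $\sum_ie^{2(y_i-\bar y)}$ is convex, so it is largest at a vertex of the
cube. At a vertex with $j$ coordinates equal to $\lambda$, it is at most
$\kappa^{2a_n}je^{-2\lambda(j-1)/n}+n$. For $x\in[0,1]$ we have
$xe^{-2\lambda x}\le x/(1+\lambda x)\le1/(1+\lambda)$. Hence
$je^{-2\lambda(j-1)/n}\le1+n/(1+\lambda)\le2n/\ell$. Finally,
$\kappa^{2a_n}\ge\kappa\ge\ell$ gives $n\le\kappa^{2a_n}n/\ell$.
\end{proof}

\subsection{The upper bound}
\label{app:upper}

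Fix the true triple. Put $R=S^{-1}$, $K=K(X)$ and $b=\alpha\zeta$. Define the stack $w$
by $Z_i=C_i+Sw_i$.

\begin{lemma}[Stability of the linear system]\label{lem:solve}
For every complex $w$ with $\|w\|\le b/16$, the system \eqref{eq:normal} has a unique
solution. It equals $((I+P)R,(I+Q)N)/\tr R$, where $P$ and $Q$ are rational functions
of $w$ with no poles on this ball, and
\begin{equation}\label{eq:stable}
 \|P^\circ\|,\ \|P-Q\|\le\frac{2\|w\|}{b},\qquad
 \|P\|_\op\le\frac14,\qquad \|Q\|_\op\le\frac38 .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we may replace the normalization by $\tr\widehat R=\tr R$. The unknown
is then $(R,N)+v$, with $v$ in the complexification of $\mathcal V$. Write any such
$v$ as $(PR,QN)$, so that $PR$ is symmetric and $\tr(PR)=0$.

Let $\mathcal A_*$ denote $\mathcal A_Z$ at $w=0$, and set $|v|=\|\mathcal A_*v\|$. We
have $\mathcal A_*v=((PB_i-B_iQ)N)_i$. Apply the restricted gap to the real and
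imaginary parts of $(P,Q)$, and use the term $i=0$ together with $\zeta\le1$. This
gives
\[
 \|P^\circ\|\le|v|/b,\qquad \|P-Q\|\le|v|/b .
\]
Write $P=P^\circ+pI$. The constraint $\tr(PR)=0$ and $R\succ0$ give
$|p|=|\tr(P^\circ R)|/\tr R\le\|P^\circ\|_\op$. Therefore
\[
 \|P\|_\op\le2|v|/b,\qquad\|Q\|_\op\le3|v|/b .
\]
In particular $|\cdot|$ is a norm.

Next, $\mathcal A_Z(R,N)=w$ and $\mathcal A_Zv=\mathcal A_*v+(Pw_i)_i$. Choose a real
basis of $\mathcal V$ that is orthonormal for $|\cdot|$. In this basis $\mathcal A_Z$
has matrix $\mathsf J+\mathsf E$. Here $\mathsf J$ is real with
$\mathsf J\tp\mathsf J=I$, and $\mathsf E$ is linear in $w$ with
$\|\mathsf E\|_\op\le2\|w\|/b\le1/8$. The system reads
\[
 (\mathsf J+\mathsf E)\tp(\mathsf J+\mathsf E)\,v=-(\mathsf J+\mathsf E)\tp w .
\]
The matrix on the left is within $2/8+1/64=17/64$ of the identity in operator norm.
So $v$ is unique and rational in $w$, and
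$|v|\le\frac{64}{47}\cdot\frac98\|w\|\le2\|w\|$. This proves \eqref{eq:stable}.
\end{proof}

We use two standard facts about a $\lambda$-Lipschitz function $f$ of a standard
Gaussian vector~\cite{BLM}: $\operatorname{Var}f\le\lambda^2$, and
$\Pr(f>\mathbb Ef+\lambda u)\le e^{-u^2/2}$ for $u\ge0$. The next lemma is the step
that removes the dimension from the calibration term.

\begin{lemma}[Holomorphic functions of circular noise]\label{lem:holo}
Let $w=\mathsf L(\xi+\ii\xi')$, where $\xi,\xi'$ are independent standard real Gaussian
vectors and $\mathsf L$ is a matrix with $\|\mathsf L\|_\op\le\tau$. Suppose that
$\Omega=\{\|w\|\le\rho\}$ has probability at least $1/2$. Let $\varphi$ be holomorphic
near the closed ball of radius $2\rho$, with $|\varphi(z)|\le A\|z\|$ on that ball.
Then, for $u\ge0$,
\[
 \Pr\bigl(\Omega\cap\{\re\varphi(w)>2A\tau(2+u)\}\bigr)\le e^{-u^2/2}.
\]
\end{lemma}

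\begin{proof}
The law of $w$ and the event $\Omega$ are invariant under $w\mapsto e^{\ii\theta}w$.
Averaging over $\theta$ and using the mean value property, we get
$\mathbb E[\varphi(w)1_\Omega]=\varphi(0)\Pr(\Omega)=0$.

Cauchy's estimate on discs of radius $\rho$ shows that $\varphi$ is $2A$-Lipschitz on
the ball of radius $\rho$. So on $\Omega$, the variable $\re\varphi(w)$ is a
$\lambda$-Lipschitz function of $(\xi,\xi')$, with $\lambda=2A\tau$. Extend it to a
$\lambda$-Lipschitz function $f$ on the whole space. Since $\mathbb E[f1_\Omega]=0$,
\[
 |\mathbb Ef|\Pr(\Omega)=\bigl|\mathbb E[(f-\mathbb Ef)1_\Omega]\bigr|
 \le(\operatorname{Var}f)^{1/2}\le\lambda .
\]
Thus $\mathbb Ef\le2\lambda$, and concentration of $f$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:core}
Let $\mathcal U$ be a nonrandom set of at most $M$ real stacks of norm one. Suppose
that the averages $\overline Y_a$ carry independent Gaussian noise of entry variance
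at most $\sigma^2/m_t$. Under \eqref{eq:budgets}, with probability at least
$1-\delta$,
\[
 \dAI(\widehat S,S)\le\epsilon\qquad\text{and}\qquad
 \langle\widehat K-K,\Delta\rangle<\gamma/2\quad\text{for all }\Delta\in\mathcal U .
\]
\end{proposition}

\begin{proof}
\emph{Size of the probe noise.} We have $w_i=\sigma m_c^{-1/2}R(\xi_i+\ii\xi_i')$ with
independent standard Gaussian matrices $\xi_i,\xi_i'$. By Lemma~\ref{lem:spectrum},
this linear map has norm at most $\tau=\alpha\sqrt{\nu/m_c}$, and
\[
 \mathbb E\|w\|^2=2(q+1)\,n\tr(R^2)\,\sigma^2/m_c\le18D\tau^2 .
\]
By concentration and \eqref{eq:budgets}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:good}
 \|w\|\le\tau\bigl(5\sqrt D+\sqrt{2\log(3/\delta)}\bigr)\le\epsilon b/32 .
\end{equation}
In particular $\Omega=\{\|w\|\le b/32\}$ has probability at least $1/2$.

\emph{The material.} Assume \eqref{eq:good}. The matrix $I+\re P$ is a positive
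multiple of $(\re\widehat R)S$, so its eigenvalues $\mu_j$ are real. By
\eqref{eq:stable} they lie in $[3/4,5/4]$, and hence $\re\widehat R\succ0$. Let
$\bar\mu$ be their mean. The squared eigenvalues of a matrix sum to at most its
squared Frobenius norm, so
\[
 \dAI(\widehat S,S)^2=\min_{x\in\RR}\sum_j(\log\mu_j-x)^2
 \le\frac{16}9\sum_j(\mu_j-\bar\mu)^2\le\frac{16}9\|P^\circ\|^2\le\epsilon^2 .
\]

\emph{The signature.} On $\Omega$ we have $\widehat K-K=\re\Phi(w)+\Xi$, where
\[
 \Phi_a(w)=(PK_a-K_aQ)(I+Q)^{-1},\qquad
 \Xi_a=\re\bigl[(I+P)R(\overline Y_a-C_{K_a})N^{-1}(I+Q)^{-1}\bigr].
\]
We show that each part contributes less than $\gamma/4$ in every direction of
$\mathcal U$.

For the first part, use $PK_a-K_aQ=[P^\circ,K_a]+K_a(P-Q)$. With \eqref{eq:library}
and \eqref{eq:stable}, this gives
\[
 \|\Phi(w)\|\le\frac85\cdot3k\cdot\frac{2\|w\|}{b}\le\frac{10k}{b}\|w\|
 \qquad\text{whenever }\|w\|\le b/16 .
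\]
If $D\le\log M$, we combine this with \eqref{eq:good}. Otherwise we apply
Lemma~\ref{lem:holo} to each $\varphi=\langle\Phi,\Delta\rangle$, with $\rho=b/32$,
$A=10k/b$ and $u=\sqrt{2\log(3M/\delta)}$, and take a union bound. In both cases, after
discarding a further event of probability at most $\delta/3$,
\[
 \max_{\Delta\in\mathcal U}\langle\re\Phi(w),\Delta\rangle
 \le O(1)\,\frac k\zeta\sqrt{\frac{\nu\bigl((D\wedge\log M)+L\bigr)}{m_c}}<\frac\gamma4 .
\]

For the second part, condition on probe data in $\Omega$. Then $\Xi$ is a centered
real Gaussian stack, and
$\|\Xi_a\|\le\frac54\cdot\frac85\,\alpha^{-1}\|R(\overline Y_a-C_{K_a})\|$. By
Lemma~\ref{lem:spectrum}, its covariance has operator norm at most $4\nu/m_t$ and trace
at most $12rD\nu/m_t$. If $rD\le\log M$, use concentration of $\|\Xi\|$. Otherwise use
a union bound over $\mathcal U$. With conditional probability at least $1-\delta/3$,
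\[
 \max_{\Delta\in\mathcal U}\langle\Xi,\Delta\rangle
 \le O(1)\sqrt{\frac{\nu\bigl((rD\wedge\log M)+L\bigr)}{m_t}}<\frac\gamma4 .
\]
The three exceptional events have total probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mathcal U$ consist of the normalized differences $K(X')-K$ with $X'\not\cong X$.
If such a $K(X')$ is at least as close to $\widehat K$ as $K$ is, then
$\langle\widehat K-K,\Delta\rangle\ge\|K(X')-K\|/2\ge\gamma/2$ for the corresponding
$\Delta$. Proposition~\ref{prop:core} therefore gives correctness. The number of
readouts is $(q+1)m_c+r\lceil m_t\rceil$, which is $O(\Lambda)$ if $r\le M$.

For $r>M$ we use the following theorem of~\cite{CHS}. Given positive semidefinite
$p\times p$ matrices $\Gamma_1,\dots,\Gamma_r$, one can find in polynomial time weights
$y_a\ge0$, at most $O(p)$ of them nonzero, such that
$\sum\Gamma_a\preceq\sum y_a\Gamma_a\preceq2\sum\Gamma_a$. Apply it, with $p\le2M+1$, to
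\[
 \Gamma_a=\bigl(\langle K_a(X),K_a(X')\rangle\bigr)_{X,X'}\ \oplus\
 \diag\bigl(\|K_a(X)\|_\op^2\bigr)_X\ \oplus\ (1).
\]
The three blocks show that the signatures $(\sqrt{y_a}K_a(X))_a$ satisfy
\eqref{eq:library} with $\gamma$ and $\sqrt2k$, and that $\sum y_a\le2r$. Read each
channel with $y_a>0$ exactly $\lceil y_am_t\rceil$ times, and multiply its average by
$\sqrt{y_a}$. The resulting entry variance is at most $\sigma^2/m_t$, so the argument
above applies to the reweighted library. At most $2rm_t+O(M)$ topological readouts are
used.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:integer}]
Use \eqref{eq:budgets} with $\gamma=1$ and with $2rn^2$ in place of $M$. Apply
Proposition~\ref{prop:core} to the signed coordinate vectors. Every entry of
$\widehat K-K$ is then smaller than $1/2$ in absolute value.
\end{proof}

\subsection{Probe constructions}

We use two elementary inequalities. If $U,U'$ are contractions and $|x-x'|\ge3$, then
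\begin{equation}\label{eq:sylv}
 \|P(U'+x'I)-(U+xI)P\|\ge\|P\|
\end{equation}
for every $P$ of compatible size. Also, for a contraction $B$,
\begin{equation}\label{eq:comm}
 \|[P,B]\|\le\|PB-BQ\|+\|P-Q\| .
\end{equation}
By \eqref{eq:comm}, a lower bound on commutators gives a lower bound on the gap, up to
an absolute factor. In this subsection, matrix error terms $O(\cdot)$ are in Frobenius
norm.

\begin{lemma}\label{lem:expander}
For every $j\ge1$ there are real $j\times j$ contractions $U_1^{(j)},U_2^{(j)}$ such
that $\|P^\circ\|\le C\sum_{i=1}^2\|[P,U_i^{(j)}]\|$ for all real $P$.
\end{lemma}

\begin{proof}
Let $W_1,W_2$ be independent Haar unitaries of order $m$. Hastings~\cite{Ha} proved
that the map
\[
 \mathcal E(P)=\tfrac14\sum_{i=1}^2(W_iPW_i^*+W_i^*PW_i)
\]
has norm at most $\sqrt3/2+o(1)$ on trace-free Hermitian matrices, with probability
tending to one; see also \cite[Lemma~2.4]{MS}. The same bound then holds on all
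trace-free matrices. Since
$\sum_i\|[P,W_i]\|^2=4\|P\|^2-4\tr(P^*\mathcal E(P))$, for every large $m$ there is a
pair with $\sum_i\|[P,W_i]\|^2\ge c\|P^\circ\|^2$. The entrywise real and imaginary
parts of $W_1,W_2$ are four real contractions $F_1,\dots,F_4$, and
$\sum_l\|[P,F_l]\|^2\ge c\|P^\circ\|^2$ for real $P$.

Write $j=4m+j'$ with $0\le j'\le3$. Split $\RR^j$ into four blocks of size $m$ and $j'$
blocks of size one, and put $F_l=0$ for $l>4$. Let $U_1=\diag(F_l+3lI)_l$. Let the
$(1,l)$ block of $U_2$ be $I$ for $l=2,3,4$ and the first coordinate vector $e_1$ for
$l>4$, with all other blocks zero.

Put $\eta=\sum_i\|[P,U_i]\|$. By \eqref{eq:sylv}, $P=\diag(P_l)+O(\eta)$, and
$[P_l,F_l]=O(\eta)$. The commutator with $U_2$ gives $P_l=P_1+O(\eta)$ for $l\le4$.
Hence $P_1=xI+O(\eta)$ for a scalar $x$. For $l>4$ the same commutator gives
$P_1e_1-e_1P_l=O(\eta)$, so $P_l=x+O(\eta)$. Thus $\|P^\circ\|=O(\eta)$. Dividing $U_1$
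and $U_2$ by $22$ makes them contractions.

For the finitely many $j$ not covered, take a diagonal contraction with distinct
entries and the cyclic shift. Only scalar matrices commute with both.
\end{proof}

The lower bounds need probes that have a gap, although they preserve a subspace and
commute with a large algebra on the quotient. Let $d,h\ge1$ satisfy $dh^2\le n/2$, and
split
\[
 \RR^n=E_1\oplus E_2\oplus E_3,\qquad E_1=\RR^d,\quad
 E_2=\RR^{dh}\otimes\RR^h,\quad \dim E_3=n_3=n-d-dh^2\ge0 .
\]
Identify $E_2$ with $\RR^d\otimes\RR^h\otimes\RR^h$, put
$u=h^{-1/2}\sum_{j=1}^he_j\otimes e_j$, and define $V=I_d\otimes u\tp:E_2\to E_1$. The
partial trace of $V\tp V$ over the last factor is $I_{dh}/h$. Hence, for every
$dh\times dh$ matrix $F$,
\begin{equation}\label{eq:V}
 \|V(F\otimes I_h)\|=h^{-1/2}\|F\|=h^{-1}\|F\otimes I_h\| .
\end{equation}
Let $V':E_3\to E_1$ be a partial isometry of rank $d\wedge n_3$, and define
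\begin{align*}
 A_1&=\diag\bigl(U_1^{(d)}+2I,\ \ I\otimes U_1^{(h)}+5I,\ \ U_1^{(n_3)}+8I\bigr),\\
 A_2&=2I+\begin{pmatrix}U_2^{(d)}&V&V'\\0&I\otimes U_2^{(h)}&0\\
 0&0&U_2^{(n_3)}\end{pmatrix}.
\end{align*}
The third block is omitted if $n_3=0$. Both matrices are invertible, and both have
operator norm at most $9$.

\begin{lemma}\label{lem:hard}
There is an absolute constant $g\in(0,1]$ such that, for $0<t\le1$, the probes
$B_i=tA_i/9$ have $\zeta_B\ge gt/h$.
\end{lemma}

\begin{proof}
Put $\eta=\sum_i\|[P,A_i]\|$. By \eqref{eq:comm} it suffices to show that
$\|P^\circ\|=O(h\eta)$.

Applying \eqref{eq:sylv} to $[P,A_1]$ shows that the off-diagonal blocks of $P$ are
$O(\eta)$. So each diagonal block of $P$ commutes with the corresponding blocks of
$A_1$ and $A_2$ up to $O(\eta)$. Apply Lemma~\ref{lem:expander} on $E_1$, on $E_3$, and
to each $h\times h$ sub-block on $E_2$, summing squares over the sub-blocks. This gives
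scalars $x,y$ and a matrix $F$ with
\[
 P=\diag(xI,\ F\otimes I_h,\ yI)+O(\eta).
\]
The $(1,2)$ and $(1,3)$ blocks of $[P,A_2]$ now give
\[
 V\bigl((xI-F)\otimes I_h\bigr)=O(\eta),\qquad |x-y|\sqrt{d\wedge n_3}=O(\eta).
\]
By \eqref{eq:V}, $F\otimes I_h=xI+O(h\eta)$. The distance from $\diag(xI,xI,yI)$ to the
scalar matrices is at most
\[
 |x-y|\sqrt{(d+dh^2)\wedge n_3}\le\sqrt2\,h\,|x-y|\sqrt{d\wedge n_3}=O(h\eta).\qedhere
\]
\end{proof}

\subsection{Adaptive lower bounds}

\begin{lemma}\label{lem:test}
Fix a design and $J\ge2$ admissible triples, no two of which share a correct output.
Suppose that, for every available readout, their mean responses differ pairwise by at
most $\beta$ in Frobenius norm. Then for $\delta\le1/4$, every
$(\epsilon,\delta)$-correct procedure with at most $T$ readouts has
$T\ge\sigma^2\log(J/\delta)/(3\beta^2)$.
\end{lemma}

\begin{proof}
Let $\mathbb P_j$ be the law of the transcript and output under the $j$th triple. By
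the chain rule, $\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\le T\beta^2/(2\sigma^2)$. For
some $j\ne1$, the event that the output is correct for triple $j$ has
$\mathbb P_1$-probability at most $x=\delta/(J-1)\le1/4$. Its $\mathbb P_j$-probability
is at least $3/4$. By data processing,
\[
 \mathrm{KL}(\mathbb P_j\|\mathbb P_1)\ge\operatorname{kl}(3/4,x)
 \ge\frac34\log\frac1x-0.57\ge\frac13\log\frac1x\ge\frac16\log\frac J\delta .\qedhere
\]
\end{proof}

\paragraph{A family of materials.}
Assume $\kappa\ge2$. Put $d=\max\{1,\lfloor n/(2\ell)\rfloor\}$, so that
$n/(4\ell)\le d\le n/2$. Define
\[
 S_0=\diag\bigl(sI_d,\ \tfrac\kappa2sI_{n-d}\bigr),\qquad s=(\kappa/2)^{-(n-d)/n}.
\]
Then $\det S_0=1$ and $s\le2\kappa^{-a_n}\kappa^{(d-1)/n}$. If $d\ge2$, then $\ell<n$,
so $\ell=\log(e\kappa)$ and $\kappa^{d/n}\le e^{1/2}$. In all cases
\begin{equation}\label{eq:s}
 s\le4\kappa^{-a_n},\qquad\text{that is,}\qquad
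 \frac{\sigma^2}{\alpha^2s^2}\ge\frac{\nu}{16}.
\end{equation}

Fix a coordinate subspace of dimension at most $n/2$ on which $S_0$ is scalar. For
symmetric $H$ supported on this subspace, with $\|H\|\le1/3$, put
\[
 G_H=I+H,\qquad \chi_H=(\det G_H)^{1/n},\qquad S_H=S_0G_H/\chi_H .
\]
The spectrum of $G_H$ lies in $[2/3,4/3]$, and $G_H$ commutes with $S_0$. So $S_H$ is
admissible. We claim that
\begin{equation}\label{eq:dist}
 \dAI(S_H,S_{H'})\ge\tfrac14\|H-H'\| .
\end{equation}
Let $\mu_j\le2$ be the eigenvalues of $G_{H'}^{-1/2}G_HG_{H'}^{-1/2}$. At most $n/2$ of
them differ from $1$. By Cauchy--Schwarz,
\[
 \dAI(S_H,S_{H'})^2=\sum_j\log^2\mu_j-\frac1n\Bigl(\sum_j\log\mu_j\Bigr)^2
 \ge\frac12\sum_j\log^2\mu_j\ge\frac18\sum_j(\mu_j-1)^2 .
\]
The last sum is $\|G_{H'}^{-1/2}(H-H')G_{H'}^{-1/2}\|^2\ge\frac9{16}\|H-H'\|^2$, which
proves \eqref{eq:dist}.

By a volume comparison, a $p$-dimensional Euclidean ball of radius $\rho$ contains
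$2^p$ points at mutual distance at least $\rho/2$. We call such a set a
\emph{$\rho$-packing}. If $\rho=20\epsilon\le1/3$, then \eqref{eq:dist} shows that the
materials indexed by a $\rho$-packing are more than $2\epsilon$ apart.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Fix a carrier. Take a $20\epsilon$-packing of the symmetric matrices supported on the
first $d$ coordinates, a space of dimension $d(d+1)/2\ge n^2/(32\ell^2)$. Pair $S_H$
with the admissible calibration $2\alpha\chi_HI$. Every response then has the form
$2\alpha S_0G_HB$, where $B$ does not depend on $H$ and $\|B\|_\op\le A_*$. Responses
to the same readout differ by at most $80\alpha sA_*\epsilon$. Apply
Lemma~\ref{lem:test} and \eqref{eq:s}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The upper bound follows from (a), because $\zeta_B(S)\ge\zeta_B$. Since $T^*$ is a
worst case over designs, it suffices to bound it below by each of the four terms of
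$\Lambda$ separately.

Take $c_0\le g\wedge\frac1{60}$. In all four cases we use the probes of
Lemma~\ref{lem:hard}, with $d$ as above and
\[
 h=\Bigl\lfloor\sqrt{n/(2d)}\wedge(g/\zeta)\Bigr\rfloor\ge1,\qquad t=h\zeta/g\le1 .
\]
They satisfy $\zeta_B\ge\zeta$. Let $\mathcal H$ be the space of matrices
$H=\diag(0,F\otimes I_h,0)$ with $F$ symmetric. Its dimension $p$ satisfies
\begin{equation}\label{eq:p}
 p\ge\frac{d^2h^2}2\ge c\,\Bigl(dn\wedge\frac{d^2}{\zeta^2}\Bigr)
 \ge\frac{c\,D}{\max\{1,\zeta^2\ell\}} .
\end{equation}

For $H\in\mathcal H$ with $\|H\|\le1/3$, pair $S_H$ with $N_H=2\alpha\chi_HG_H^{-1}$.
Then $s_{\min}(N_H)\ge\alpha$ and $\kappa(N_H)\le2$. For any matrix $B$,
\begin{equation}\label{eq:conj}
 S_HBN_H=2\alpha S_0\,G_HBG_H^{-1}.
\end{equation}
The matrix $G_H$ commutes with $B_0$ and $B_1$, so $C_0$ and $C_1$ do not depend on
$H$. Conjugating $B_2$ changes only its $(1,2)$ block, which becomes
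$\frac t9V((I+F)^{-1}\otimes I_h)$. The rows of this block lie in $E_1$, where $S_0$
acts as $s$. By \eqref{eq:V},
\begin{equation}\label{eq:close}
 \|S_HB_2N_H-2\alpha S_0B_2\|=\frac{2\alpha st}{9h}\|G_H^{-1}-I\|
 \le\frac{\alpha s\zeta}{3g}\|H\| .
\end{equation}

\emph{The material term.} Use one carrier with zero signature and a
$20\epsilon$-packing of $\mathcal H$. By \eqref{eq:close}, Lemma~\ref{lem:test} applies
with $J=2^p$ and $\beta=O(\alpha s\zeta\epsilon)$. With \eqref{eq:s}, we get
\[
 T^*\ge c\,\nu\,\frac{p+L}{\zeta^2\epsilon^2}.
\]

\emph{The calibration term.} If $\gamma>k/12$, this term is at most a constant times
the material term. Otherwise put $\rho=4\gamma/k\le1/3$, and take $J=M\wedge2^p$ points
of a $\rho$-packing of $\mathcal H$. Since $\dim E_2\le n/2$, there is a matrix $\Pi$
that maps $E_2$ isometrically into $E_1\oplus E_3$ and vanishes on $E_1\oplus E_3$.
Give each chosen $H$ its own carrier $X_H$, with
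\[
 K_1(X_H)=\tfrac k2\,\Pi G_H,\qquad K_a(X_H)=0\quad(a>1).
\]
Then $\|K_1(X_H)\|_\op\le k$, and two signatures are $\frac k2\|H-H'\|\ge\gamma$ apart.
So \eqref{eq:library} holds.

Because $G_H\Pi=\Pi$, formula \eqref{eq:conj} gives $S_HK_1(X_H)N_H=\alpha kS_0\Pi$ for
every $H$. The triples $(S_H,N_H,X_H)$ therefore differ only in the response $C_2$. By
\eqref{eq:close}, Lemma~\ref{lem:test} applies with $\beta=O(\alpha s\zeta\gamma/k)$,
and
\[
 T^*\ge c\,\nu\,\frac{k^2\bigl((p\wedge\log M)+L\bigr)}{\zeta^2\gamma^2}.
\]

\emph{The scanning term.} Fix $S=S_0$ and $N=2\alpha I$. At least half of all
$d\times n$ sign matrices have operator norm at most $C\sqrt n$
\cite[Theorem~4.4.5]{Ve}. Hence there are at least $2^{r(dn-1)}\ge2^{rdn/2}$ stacks of
$r$ such matrices. A Hamming ball of radius $rdn/16$ contains at most $2^{0.34\,rdn}$
stacks. Greedy selection therefore yields at least $2^{rdn/7}$ stacks, and so at least
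two, at mutual Hamming distance greater than $rdn/16$.

Keep $M$ of these stacks, or all of them if there are fewer. Multiply them by
$2\gamma/\sqrt{rdn}$, and append $n-d$ zero rows to each matrix. The resulting
signatures are $\gamma$-separated. Also
$\sum_a\|K_a\|_\op^2\le C\gamma^2/d\le k^2$, because $\gamma\le c_0k\sqrt{n/\ell}$ and
$c_0$ is small. In any one channel, two responses differ by at most
$8\alpha s\gamma/\sqrt r$, and the probe responses coincide. Since $dn\ge D/4$,
Lemma~\ref{lem:test} gives
\[
 T^*\ge c\,\nu\,\frac{r\bigl((rD\wedge\log M)+L\bigr)}{\gamma^2}.
\]

\emph{The term $r\wedge M$.} Put $J=r\wedge(M-1)$ and fix $S$ and $N$. Let $X_0$ have
zero signature. For $1\le a\le J$, let $X_a$ have $K_a=\gamma I/\sqrt n$ and all other
channels zero. This library satisfies \eqref{eq:library}. Under $X_0$, a procedure with
at most $T$ readouts reads some channel $a\le J$ with probability at most $T/J$. The
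runs under $X_0$ and $X_a$ can be coupled to agree until that channel is read. So their
total variation distance is at most $T/J$, whereas correctness requires it to be at
least $1/2$. Hence $T^*\ge J/2\ge(r\wedge M)/4$.

The four bounds and \eqref{eq:p} prove the theorem.
\end{proof}

\subsection{A single probe}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $j=\lfloor n/2\rfloor$, $U_i=U_i^{(j)}$ and $F'=U_2+5I$. Define
\[
 F=U_1+2I,\quad V=I_j\quad(n\text{ even}),\qquad\quad
 F=\diag(U_1+2I,\,8),\quad V=\binom{I_j}{e_1\tp}\quad(n\text{ odd}).
\]
For $0<\omega\le1$, let
\[
 A=\begin{pmatrix}\omega F&V\\0&\omega F'\end{pmatrix},\qquad B_1=A/10 .
\]
Then $B_1$ is an invertible contraction. For $P$ in the same block form,
\[
 [P,A]=\begin{pmatrix}
 \omega[P_{11},F]-VP_{21}&P_{11}V-VP_{22}+\omega(P_{12}F'-FP_{12})\\[2pt]
 \omega(P_{21}F-F'P_{21})&\omega[P_{22},F']+P_{21}V
 \end{pmatrix}.
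\]

Suppose that $\tr P=0$, $\|P\|=1$ and $\|[P,A]\|\le\omega^3$. We show that $\tr(P^2)$
is small. Apply \eqref{eq:sylv} to the $(2,1)$ block, separately for each diagonal
block of $F$. This gives $\|P_{21}\|\le\omega^2$. The other three blocks then give
\[
 [P_{11},F]=O(\omega),\qquad[P_{22},U_2]=O(\omega),\qquad P_{11}V-VP_{22}=O(\omega).
\]
If $n$ is even, it follows that $P_{11}=P_{22}+O(\omega)$ and
$[P_{22},U_1]=O(\omega)$. If $n$ is odd, \eqref{eq:sylv} gives
$P_{11}=\diag(P',p')+O(\omega)$ with $[P',U_1]=O(\omega)$. The third relation then
gives $P'=P_{22}+O(\omega)$ and $p'e_1\tp=e_1\tp P_{22}+O(\omega)$, so again
$[P_{22},U_1]=O(\omega)$.

In both cases Lemma~\ref{lem:expander} gives $P_{22}=xI+O(\omega)$ for a scalar $x$,
and hence $P_{11}=xI+O(\omega)$. The matrix $\diag(P_{11},P_{22})$ is trace-free and
lies within $O(\omega)$ of a scalar matrix, so its norm is $O(\omega)$. Consequently
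\[
 \tr(P^2)=\tr(P_{11}^2)+\tr(P_{22}^2)+2\tr(P_{12}P_{21})\le c_1\omega^2
\]
for an absolute constant $c_1\ge1$.

Now suppose also that $PS^{-1}$ is symmetric, with $\kappa(S)\le\kappa$. Then
$H=S^{1/2}PS^{-1/2}$ is symmetric, and
\[
 \tr(P^2)=\|H\|^2\ge\|P\|^2/\kappa=1/\kappa .
\]
For $\omega=(2c_1\kappa)^{-1/2}$ this is a contradiction. If $PS^{-1}$ is symmetric,
then so is $P^\circ S^{-1}$. Hence $\|[P,A]\|\ge\omega^3\|P^\circ\|$ for every such $P$.
By \eqref{eq:comm},
\[
 \zeta_B(S)\ge\frac{\omega^3}{10\sqrt2}=c\,\kappa^{-3/2}.
\]

For the last assertion, apply Theorem~\ref{thm:main}(a) with this gap, and use
$D\le n^2$. Theorem~\ref{thm:every} gives the matching lower bound, and it also shows
that at least one readout is needed.
\end{proof}

\end{document}
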